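# Maximum caliber keeps time: exact periodicity in sparsely firing, strongly inhibited populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weistuch, Mujica-Parodi and Dill used Maximum Caliber to motivate a model of quiescent, active and refractory neurons in which strong inhibition can produce chaos. Their derivation holds the stationary distribution fixed. We ask what rhythm appears when the path entropy is maximized without this simplification. We answer for large populations and sufficiently strong inhibition, in an explicit range of multipliers describing sparse firing. The population activity is then exactly periodic, with a period determined by explicit $2\times2$ matrices. No aperiodic rhythm occurs, even where two periods compete. If only the transition rates and the correlation are constrained, every sufficiently large integer occurs as a period. At low firing rate $r$ per time step, that period differs from $r^{-1/2}$ by less than one.

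## Introduction

Can a few time-averaged measurements imply that a population of neurons oscillates? Weistuch, Mujica-Parodi and Dill [1] approached brain waves through Maximum Caliber (Max Cal), which selects the process of greatest path entropy consistent with the data. From three transition rates and one correlation they obtained a logistic firing rule. Under inhibition, its mean-field dynamics shows period doubling and chaos.

That rule comes from varying the transition probabilities while the stationary distribution is held fixed [1, Appendix A]. It is well known that the full maximization introduces a Perron eigenvector [2–4]. For $N$ neurons this vector has $3^N$ entries, and it is unclear whether any oscillation survives it.

Earlier work suggests that one might. Pyrzowski et al. [5] find oscillatory phases in a maximum-entropy ensemble of excitatory spike trains with delays, using trial profiles and Monte Carlo sampling. Lattice gases conditioned on atypical currents can also become periodic in time [6]. He and Wu [7] condition independent neurons on a pause after each spike and obtain a normalization of their rates. These works do not determine the maximizer for the constraints of [1].

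Here we determine it for sparse firing and strong inhibition. We assume no waveform, and we classify every large-population limit.

### The physics of the model

Each of $N$ neurons is quiescent ($Q$), active ($A$) or refractory ($R$). In one time step it stays in place or advances along $Q\to A\to R\to Q$. Let $e_t(s,s')$ be the fraction of neurons making the move $s\to s'$ at step $t$, and let $\pi_t$ be the distribution of states before that step. We write
$$u_t=e_t(Q,A),\qquad a_t=\pi_t(A)$$
for the firing and active fractions.

The constraints displayed in [1] are the three mean transition rates and the correlation $N\langle u_ta_t\rangle$. In a stationary process the three rates are equal, so they need only one multiplier, $\log Z$. The correlation has multiplier $J$, which is negative for inhibition.

The authors also match the probabilities of leaving $A$ and $R$. This amounts to constraining the occupancies of those states, with multipliers $\log\alpha$ and $\log\gamma$. In the order $Q,A,R$, the weights of one neuron are therefore
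$$T=\begin{pmatrix}1&Z&0\\0&\alpha&1\\1&0&\gamma\end{pmatrix}.$$
If the occupancies are left unconstrained, then $\alpha=\gamma=1$.

### Obtaining the dynamics from the full maximization

Give a step $S\to S'$ of the population the weight
$$\mathbf T(S,S')=e^{NJua}\prod_{i=1}^N T(S_i,S_i').$$
The caliber of a stationary process is its entropy rate plus the mean of $\log\mathbf T$. Let $\Lambda_N$ and $\mathbf v$ be the Perron eigenvalue and right eigenvector of $\mathbf T$. By the variational principle for irreducible matrices [2], the maximum caliber is $\log\Lambda_N$. It is attained only by the stationary Markov chain
$$P(S'\mid S)=\frac{\mathbf T(S,S')\,\mathbf v(S')}{\Lambda_N\,\mathbf v(S)}.\tag{1}$$
This chain has the largest entropy rate among all stationary processes with the same constrained averages. Normalizing each row of $\mathbf T$ instead gives the logistic rule of [1].

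#### The mean-field problem

A *flow* is a sequence of probability distributions $e_t$ on the six allowed moves, in which the final marginal of $e_t$ equals the initial marginal $\pi_{t+1}$ of $e_{t+1}$. As $N\to\infty$, the chain (1) concentrates on flows that maximize the time average of
$$\mathcal L(e)=\sum_{s,s'}e(s,s')\log\frac{\pi(s)T(s,s')}{e(s,s')}+Jua\tag{2}$$
(Appendix A).

As $J\to-\infty$, firing and being active exclude each other. Each step is then governed by one of two matrices:

- $T_0$, which is $T$ with the entry $Z$ set to zero;
- $T_1$, which is $T$ with row $A$ set to zero.

We call a step of the second kind a *beat*. A gap of $g\ge2$ steps between beats is described by the restriction of $T_1T_0^{g-1}$ to the states $Q,R$:
$$M_g=\begin{pmatrix}1+ZH_{g-3}(1,\alpha,\gamma)&ZH_{g-2}(\alpha,\gamma)\\ H_{g-1}(1,\gamma)&\gamma^g\end{pmatrix}.\tag{3}$$
Here $H_k$ is the sum of all monomials of degree $k$, and $H_{-1}=0$. With $\rho$ denoting spectral radius, put
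$$\mu_g=\rho(M_g)^{1/g},\qquad \mu=\max_{g\ge2}\mu_g,\qquad \mathcal G=\{g:\mu_g=\mu\}.$$
For $\alpha,\gamma\le1$ we have $\mu_g>1$ and $\mu_g\to1$, so $\mathcal G$ is finite and nonempty.

Let $\ell,v$ be the positive left and right eigenvectors of $M_g$, extended by zero on $A$. Give a path $s_0,\dots,s_g$ probability proportional to
$$\ell(s_0)\,T_1(s_0,s_1)\,T_0(s_1,s_2)\cdots T_0(s_{g-1},s_g)\,v(s_g).$$
The states $s_0$ and $s_g$ have the same law. The laws of the successive moves can therefore be repeated to form a periodic flow, which we call the *$g$-clock*.

### Model properties

We work in the range
$$0<\alpha\le\gamma\le1,\qquad 0<Z\le10^{-4}\gamma^7.\tag{S}$$
The first condition orders the holding weights of the three states, and the second makes firing sparse. For scale, take the uncoupled neuron of [1] with $p^{AR}=0.8$, $p^{RQ}=0.01$ and $h=-5$. It corresponds to $\alpha\approx0.2$, $\gamma\approx0.997$ and $Z\approx5.5\times10^{-5}$, which satisfy (S).

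**Theorem 1.** *Fix $(\alpha,\gamma,Z)$ satisfying (S), with its set $\mathcal G$. There are $J_0,c>0$ and a neighborhood $U$ of $(\alpha,\gamma,Z)$ such that the following holds for all weights in $U$ and all $J\le-J_0$.*

*Every limit point, as $N\to\infty$, of the law of $(e_t)_{t\in\mathbb Z}$ under (1) is a mixture of periodic flows with uniformly random phase. There is at most one such flow for each $g\in\mathcal G$. It has least period $g$, with $u_t\ge c$ at one step per period and $u_t\le e^{-c|J|}$ at the others. It tends to the $g$-clock as $J\to-\infty$ and the weights tend to $(\alpha,\gamma,Z)$.*

*In particular, if $\mathcal G=\{g\}$, the law converges to that of a single flow of period $g$ with uniform phase.*

The main difficulty is to exclude sequences that mix different gaps. Even for two nonnegative $2\times2$ matrices, the fastest-growing product can be aperiodic, with frequencies that follow a devil's staircase [8]. Mixing is known to be excluded for a pair whose eigendirections interlace [9]. We show that suitable upper bounds for all competitive $M_g$ interlace in a common order. This gives one Lyapunov function for the whole family (Appendix B). Appendices C and D carry the conclusion to finite $J$.

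The next result identifies the period.

**Theorem 2.**

*(a) Let $\alpha=\gamma=1$. For all sufficiently small $Z$, every $g\in\mathcal G$ satisfies*
$$|g-r^{-1/2}|<1,$$
*where $r$ is the mean firing rate per step of the $g$-clock. For every sufficiently large integer $g$, there is an open interval of $Z$ on which $\mathcal G=\{g\}$.*

*(b) Fix $0<\alpha\le\gamma<1$. For all sufficiently small $Z$, every $g\in\mathcal G$ maximizes $(1-\alpha^{g-1})/g$. In particular, $\mathcal G=\{2\}$ if $\alpha<1/2$.*

Part (a) reflects a balance between two costs. With $\epsilon=\sqrt Z$, the relevant gaps have
$$\log\mu_g\approx\epsilon-\frac{\epsilon}{2g}-\frac{\epsilon^2g}{4},\qquad r\approx\frac\epsilon2 .$$
Frequent beats restrict how long a neuron may stay active, while rare beats make recovered neurons wait. The best compromise is $g^2\approx1/r$. Thus the period is the geometric mean of the time step and the mean interval between one neuron's spikes.

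## Discussion

The constraints contain no clock and no delay longer than one step. Yet in the range studied, the least biased process keeps exact time as $N\to\infty$, and its period can be arbitrarily long. At weak inhibition the limiting activity is constant (end of Appendix D), so the rhythm arises through a phase transition.

In Theorem 2(a), each neuron fires on only about one beat in $g$. This resembles the sparse synchronization of inhibitory networks described by Brunel and Hakim [10]. As an illustration, a step of 1 ms and firing rates of 1–4 Hz give about 30–60 Hz. These numbers depend on the time step and on leaving the duration of the active state unconstrained. Part (b) shows that penalizing this duration shortens the period.

The logistic rule remains a valid network model, and our results do not contradict its simulated behavior. We have not treated excitation, intermediate inhibition, or multipliers away from (S). The last restriction excludes the value $h=-1$ used for the inhibitory figures of [1]. Our proof also gives no explicit value for $J_0$.

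## References

1. C. Weistuch, L. R. Mujica-Parodi and K. Dill, *The refractory period matters: unifying mechanisms of macroscopic brain waves*, arXiv:2008.04940.
2. W. Parry, Trans. Amer. Math. Soc. **112**, 55 (1964); D. Ruelle, *Thermodynamic Formalism* (Addison-Wesley, 1978).
3. C. Monthus, J. Stat. Mech. P03008 (2011).
4. R. Cofré and B. Cessac, arXiv:1405.3621; R. Cofré and C. Maldonado, Entropy **20**, 34 (2018).
5. J. Pyrzowski, L. Messio, G. Marrelec and M. Markiewicz, arXiv:2610.20971.
6. T. Bodineau and B. Derrida, Phys. Rev. E **72**, 066110 (2005); L. Bertini, A. De Sole, D. Gabrielli, G. Jona-Lasinio and C. Landim, J. Stat. Phys. **123**, 237 (2006); R. Hurtado-Gutiérrez, F. Carollo, C. Pérez-Espigares and P. I. Hurtado, arXiv:1912.02733.
7. Y. He and S. Wu, arXiv:2611.10737, Appendix B.
8. T. Bousch and J. Mairesse, J. Amer. Math. Soc. **15**, 77 (2002); I. D. Morris and N. Sidorov, arXiv:1107.3506.
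9. P. Laskawiec, arXiv:2406.16680, Theorem 1.10(a); G. Panti and D. Sclosa, arXiv:2006.16899.
10. N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).
11. N. E. Barabanov, Autom. Remote Control **49**, 152 (1988).
12. R. Mañé, Nonlinearity **9**, 273 (1996); P. Bernard, Rev. Mat. Iberoam. **26**, 115 (2010).

## Appendix A: Taking the mean-field limit

Let $\lambda$ be the supremum over flows of $\limsup_L L^{-1}\sum_{t=0}^{L-1}\mathcal L(e_t)$. By the ergodic theorem, a stationary random flow has $\mathbb E\mathcal L\le\lambda$. Equality holds exactly when its time average is $\lambda$ almost surely. We then call its law *optimal*.

**Lemma 1.** *For $J\le0$, every limit point of the law of $(e_t)$ under (1) is optimal.*

*Proof.* Given a flow, run $N$ independent copies of the Markov chain with those move distributions. A neuron cannot fire while active, so the expected interaction at step $t$ is $J(N-1)u_ta_t\ge JNu_ta_t$. By Gibbs' inequality, the logarithm of the total weight of paths of length $L$ is at least $N\sum_{t<L}\mathcal L(e_t)$. Hence $\log\Lambda_N\ge N\lambda$.

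Conversely, given $S$, there are at most $(N+1)^3$ possible values of $e$. Given $S$ and $e$, the number of choices of $S'$ is a product of three binomial coefficients. Bounding each by its entropy exponential gives
$$\log\Lambda_N\le N\,\mathbb E\mathcal L(e_0)+3\log(N+1).$$
The space of flows is compact and $\mathcal L$ is continuous, so the lemma follows. ∎

## Appendix B: Comparing all sequences of gaps

The function below plays the role of an extremal norm, an idea we take from the theory of the joint spectral radius [11].

**Lemma 2.** *Assume (S). There is a continuous, nondecreasing, 1-homogeneous function $W$ on nonnegative row vectors, positive away from zero, such that*
$$W(bM_g)\le\mu^gW(b)\qquad(g\ge2).$$
*For $b\ne0$, equality requires that $g\in\mathcal G$ and that $b$ be a left Perron vector of $M_g$. Distinct elements of $\mathcal G$ have distinct left Perron directions.*

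*Proof.* Put $\eta=-\log\gamma$. Let $n$ be the least positive integer with $n(n+1)\eta\ge2$ or $n^3Z\ge4$, and set $G=2n+3$. Then
$$n(n-1)\eta<2,\qquad (n-1)^3Z<4.\tag{B1}$$
We also have $\mu\le1+\sqrt Z$. Indeed, (3) is largest at $\alpha=\gamma=1$, and that matrix is diagonally conjugate to
$$\begin{pmatrix}1+Z\binom{g-1}2&(g-1)\sqrt Z\\ g\sqrt Z&1\end{pmatrix}\le\begin{pmatrix}1&\sqrt Z\\ \sqrt Z&1\end{pmatrix}^{g}.$$

**Step 1: long gaps should be split.** Let $g>G$, and write $g=i+j$ with $i=n+2$ and $j\ge n+2$. Inserting a beat at time $i$ gains the paths that fire then and loses those that are active then. Thus
$$(M_iM_j-M_g)(s,s')=ZM_i(s,Q)\,T_0^{j-1}(A,s')-\mathbf 1_{s=Q}\,Z\alpha^{i-1}\,T_0^{j}(A,s').$$
Here $T_0^j(A,R)=H_{j-1}(\alpha,\gamma)$ and $T_0^j(A,Q)=H_{j-2}(1,\alpha,\gamma)$.

For $m$ variables in $[0,1]$, Euler's identity gives $kH_k\le\sum_l\partial_lH_k=(k+m-1)H_{k-1}$. Therefore $T_0^j(A,s')\le(1+2/n)\,T_0^{j-1}(A,s')$. On the other hand, the choice of $n$ gives
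$$\frac{M_i(Q,Q)}{\alpha^{i-1}}\ge e^{(n+1)\eta}+Z\binom{n+1}2>1+\frac2n .$$
So $M_g<M_iM_j$ in every entry.

**Step 2: comparison matrices.** After a diagonal conjugation, $T/\mu$ has the form of $T$ with diagonal
$$(\hat\kappa,\hat\alpha,\hat\gamma)=(1,\alpha,\gamma)/\mu$$
and firing weight $Z/\mu^3$. All three diagonal entries are below one. The corresponding gap matrix $\hat M_g$ is conjugate to $\mu^{-g}M_g$ by a fixed positive diagonal matrix. It suffices to prove the lemma for $\hat M_g$, with $1$ in place of $\mu$.

For each $g$, raise the firing weight to the value $\hat Z_g$ at which the spectral radius equals one. Call the result $\widetilde M_g$. Then $\hat M_g\le\widetilde M_g$, with equality exactly for $g\in\mathcal G$. Let $(1,y_g)$ and $(1,x_g)^{\mathsf T}$ be the Perron vectors of $\widetilde M_g$. Its second row gives
$$x_g=\frac{H_{g-1}(\hat\kappa,\hat\gamma)}{1-\hat\gamma^g}.$$

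Under the rescaled $T_0$, the coordinate $b_R$ of a row vector becomes $\hat\gamma b_R+b_A$. The combination $X=(\hat\kappa-\hat\gamma)b_Q+b_R$ becomes $\hat\kappa X+b_A$. Following both through one period gives
$$y_g=\hat Z_g\Phi_g(\hat\gamma),\qquad y_g+\hat\kappa-\hat\gamma=\hat Z_g\Phi_g(\hat\kappa),\qquad \Phi_g(w)=\frac{H_{g-2}(\hat\alpha,w)}{1-w^g}.$$
Hence
$$1+\frac{\hat\kappa-\hat\gamma}{y_g}=\frac{\Phi_g(\hat\kappa)}{\Phi_g(\hat\gamma)}.\tag{B2}$$
If $\hat\kappa=\hat\gamma$, continuity gives $1/y_g=(\log\Phi_g)'(\hat\kappa)$ instead.

**Step 3: both $x_g$ and $y_g$ strictly decrease in $g$.** The number $(1-\hat\gamma)x_g$ is the average of $\hat\kappa^j$ over $0\le j<g$, with weights $\hat\gamma^{-j}$. Adding a smaller term lowers this average.

For $y_g$, write $H_{g-2}(\hat\alpha,w)=(w^{g-1}-\hat\alpha^{g-1})/(w-\hat\alpha)$ and let $g$ be real. Put $\beta(\tau)=\tau/(e^\tau-1)$, which is strictly convex on $\mathbb R$. For $w=e^{-k}<1$, differentiation gives
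$$\partial_g\big(w\,\partial_w\log\Phi_g\big)=\beta'(kg)-\beta'\big((k+\log\hat\alpha)(g-1)\big)>0.$$
So $(\log\Phi_g)'$ strictly increases with $g$, and (B2) proves the claim.

**Step 4: the second eigenvalue is nonnegative for $g\le G$.** The trace and the left eigenvector equation show that this eigenvalue of $\widetilde M_g$ is
$$\theta_g=\hat\gamma^g-y_gH_{g-1}(\hat\kappa,\hat\gamma)<1.$$
By (B2), $\theta_g\ge0$ if $\Phi_g(w)/w^g$ is at least as large at $\hat\kappa$ as at $\hat\gamma$. When these points coincide, the condition is a nonnegative derivative. Now
$$\frac{\Phi_g(w)}{w^g}=\frac{w^{1-g/2}H_{g-2}(\hat\alpha,w)}{\chi(w)},\qquad \chi(w)=w^{g/2+1}(1-w^g).$$
The numerator is a positive combination of hyperbolic cosines of multiples of $\log(w/\hat\alpha)$. It is therefore nondecreasing for $w\ge\hat\alpha$. It remains to prove $\chi(\hat\kappa)\le\chi(\hat\gamma)$, or $\chi'(\hat\kappa)\le0$ in the coincident case.

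Suppose first that $n\ge21$. By (B1) and (S),
$$G\eta<\frac{2(2n+3)}{n(n-1)}<0.22,\qquad G\log\mu<2\cdot4^{1/3}Z^{1/6}+5\sqrt Z<0.74.$$
Thus $(\mu/\gamma)^G<e<(3G+2)/(G+2)$. The function $(\mu/\gamma)^g$ is convex in $g$, the function $(3g+2)/(g+2)$ is concave, and they agree at zero. So $\hat\gamma^g\ge(g+2)/(3g+2)$ for all $g\le G$. This says that $\chi'\le0$ on $[\hat\gamma,1]$.

Suppose next that $n\le20$. Then $n^3Z<4$, so $\gamma<1$. The required inequality is
$$(\mu^g-1)(1-\gamma^{g/2+1})\le\gamma^{g/2+1}(1-\gamma^g),$$
which follows from $\mu^g-1\le\gamma^{g/2+1}$. By (S), convexity of the exponential, and (B1),
$$\mu^g-1\le\gamma^{7/2}\big(e^{(2n+3)/100}-1\big),\qquad \gamma^{g/2+1}\ge\gamma^{7/2}e^{-2/n}.$$
For $n\le4$ we conclude from $e^{0.11}-1<e^{-2}$. For $5\le n\le20$ we use $e^{0.43}-1<e^{-0.4}$.

**Step 5: constructing $W$.** By Step 3, there is a bounded, positive, continuous, strictly increasing function $\xi$ on $[0,\infty)$ with $\xi(y_g)=x_g$ for $2\le g\le G$. Set
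$$W(b)=b_Q\exp\int_0^{b_R/b_Q}\frac{\xi(y)}{1+y\xi(y)}\,dy.$$
Both partial derivatives are positive. The integrand is $1/y+O(y^{-2})$, so $W$ extends continuously to $b_Q=0$, with $W(0,1)>0$.

On a line where $b_Q+x_gb_R$ is constant, the derivative of $\log W$ with respect to $y=b_R/b_Q$ is
$$\frac{\xi(y)}{1+y\xi(y)}-\frac{x_g}{1+yx_g}.$$
This has the sign of $y-y_g$. For $g\le G$, the matrix $\widetilde M_g$ preserves each such line. Since $0\le\theta_g<1$, it moves points toward $y=y_g$ without passing it. Therefore
$$W(b\hat M_g)\le W(b\widetilde M_g)\le W(b).$$
Equality throughout forces $b\parallel(1,y_g)$, and then $g\in\mathcal G$. For $g>G$, Step 1 and induction give strict inequality. The Perron directions are distinct by Step 3. ∎

## Appendix C: Solving the problem at perfect inhibition

In Appendices C and D we use the rescaling of Step 2 and drop the hats, so that $\mu=1$. This changes $\mathcal L$ by a constant and a telescoping term, and leaves the optimal laws unchanged. Write $\mathcal L_0$ for (2) with $J=0$. A *clock* now means a time shift of a $g$-clock with $g\in\mathcal G$.

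The use of a potential, and the stability argument that follows, adapt ideas from Aubry–Mather theory [12].

**Lemma 3.** *There is a continuous function $\varphi$ on state distributions with the following property. Put*
$$d(e)=\varphi(\pi')-\varphi(\pi)-\mathcal L_0(e),$$
*where $\pi,\pi'$ are the initial and final marginals of $e$. Then $d\ge0$ whenever $ua=0$. The two-sided flows with $ua=d=0$ at every step are exactly the clocks.*

*Proof.* For a nonnegative row vector $b=(b_Q,b_A,b_R)$, write $[b]=(b_Q,b_R)$ and set
$$W_3(b)=\max_{k\ge0}W([bT_0^k]).$$
Since $T_0^k\to0$, this function is continuous. It is also homogeneous, and positive for $b\neq0$.

Neither $T_0$ nor $T_1$ increases $W_3$. For $T_0$ this is immediate. For $T_1$, use $[bT_1]\le[bT_0]$ when $k=0$, and apply Lemma 2 to $[bT_1T_0^k]=[b]M_{k+1}$ when $k\ge1$.

Define
$$\varphi(\pi)=\max_{W_3(b)\le1}\sum_s\pi(s)\log\frac{b(s)}{\pi(s)}.$$
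This is upper semicontinuous by compactness. It is lower semicontinuous because strictly positive $b$ give the same supremum. Every maximizer has $W_3(b)=1$.

Let $ua=0$. Set $\sigma=1$ if $u>0$ and $\sigma=0$ otherwise, so that $e$ uses only moves allowed by $T_\sigma$. If $b$ is a maximizer for $\pi$, the log-sum inequality gives
$$\varphi(\pi)+\mathcal L_0(e)=\sum_{s,s'} e(s,s')\log\frac{b(s)T_\sigma(s,s')}{e(s,s')}\le\sum_{s'}\pi'(s')\log\frac{(bT_\sigma)(s')}{\pi'(s')}\le\varphi(\pi').$$
Thus $d\ge0$. If $d=0$, then $bT_\sigma$ is a maximizer for $\pi'$, and wherever $\pi'(s')>0$,
$$\frac{e(s,s')}{\pi'(s')}=\frac{b(s)T_\sigma(s,s')}{(bT_\sigma)(s')}.\tag{C1}$$

Over one period of a clock, $\mathcal L_0$ sums to $\log\rho(M_g)=0$. Hence $d$ vanishes on clocks.

Conversely, suppose $ua=d=0$ along a flow. Start with a maximizer $b_{t_0}$ at any time $t_0$, and set $b_{t+1}=b_tT_{\sigma_t}$. Then $W_3(b_t)=1$ for all $t\ge t_0$. Beats must recur because $T_0^k\to0$. They are never adjacent because $a_{t+1}\ge u_t$. At each beat,
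$$1=W_3(b_{t+2})=\max_{g\ge2}W([b_t]M_g)\le W([b_t])\le1.$$
So every gap gives equality in Lemma 2. All gaps therefore equal one $g\in\mathcal G$, and at each beat $[b_t]$ is a left Perron vector of $M_g$.

By (C1), the backward transition probabilities between beats are those of the $g$-clock. From one beat to the previous one they form a strictly positive stochastic matrix on $\{Q,R\}$. There are infinitely many later beats, so the distribution at each beat is the stationary distribution of that matrix. Since $t_0$ was arbitrary, the flow is a clock. ∎

We also need to repair flows that lie near a clock. Number one period $1,\dots,g$, with the beat at step $g$. Call a move *forbidden* if the clock gives it mass zero. These moves are $Q\to A$ before step $g$, $A\to A$ at step $g-1$, and both moves from $A$ at step $g$. Let $V(e)$ be their total mass.

**Lemma 4.** *Let $e$ be a flow on these $g$ steps, sufficiently close to the clock. Let $\pi^{\rm in},\pi^{\rm out}$ be sufficiently close to the clock's $\pi_1$. There is a flow $f$ from $\pi^{\rm in}$ to $\pi^{\rm out}$ with $V(f)=0$ and*
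$$|f-e|\le C\big(V(e)+|\pi^{\rm in}-\pi_1(e)|+|\pi^{\rm out}-\pi_{g+1}(e)|\big).$$

*Proof.* Apart from nonnegativity, the requirements form a linear system with a fixed coefficient matrix. It has a signed solution: move all of $A$ to $R$ at step 1, wait, and reach $\pi^{\rm out}$ at step $g$ using $Q\to A$ and $R\to Q$. The solution nearest to $e$ lies within a constant times the residual of $e$, which is the stated bound. Its unforbidden entries are close to those of the clock, and hence positive. ∎

## Appendix D: Returning to finite inhibition

We now prove Theorem 1. Take any sequence of weights tending to the given ones, and any $J_k=-K_k\to-\infty$. Let $\mathcal L_k$ and $\lambda_k$ be the corresponding quantities. By Lemma 1, it suffices to classify the optimal laws for all large $k$. Below, $c$ and $C$ are positive constants depending only on the limiting weights.

By compactness and Lemma 3, $\min_e(d+K_kua)\to0$. Together with the clocks as competitors, this gives $\lambda_k\to0$. Consequently, uniformly in $e$,
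$$D_k(e):=\lambda_k-\mathcal L_k(e)+\varphi(\pi')-\varphi(\pi)=d(e)+K_kua+o(1)\ge-o(1).$$
By the definition of $\lambda_k$, the sum of $D_k$ around any closed flow is nonnegative.

**Step 1: small $D_k$ forces a clock.** For every $\varepsilon>0$ there are $\delta>0$ and $L$ with the following property for large $k$.

> $(*)$ A piece of flow with $D_k\le\delta$ at every step is $\varepsilon$-close to one clock, except possibly in its first and last $L$ steps.

Indeed, as $\delta\to0$ and $k,L\to\infty$, every limit seen from an interior time has $ua=d=0$. It is a clock by Lemma 3. Hence every interior block of $2\max\mathcal G+1$ steps is close to a clock. Distinct clocks differ on every block of $2\max\mathcal G$ steps, so overlapping blocks select the same one.

**Step 2: optimal flows stay near one clock.** Let $-\zeta_k\le0$ be the infimum of $\sum D_k$ over all finite pieces of flow. We claim that $\zeta_k\to0$.

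Otherwise, there is an $\omega>0$, as small as we wish, such that for infinitely many $k$ some piece has sum below $-\omega$. Choose a shortest such piece. Its length tends to infinity, since $D_k\ge-o(1)$. Every proper prefix and suffix has sum at least $-\omega$. Hence every subpiece, and in particular every step, has sum below $\omega$. By $(*)$, the piece follows one $g$-clock away from its ends.

Now fix a much smaller $\varepsilon$, with its $\delta$ and $L$. For any fixed $L'$ and large $k$, at most $\omega/\delta+1$ of the first $L'$ steps have $D_k>\delta$. If $L'$ is large enough, these $L'$ steps contain a long run to which $(*)$ applies. So at some time $t_1$ among them, $\pi_{t_1}$ is within $C\varepsilon$ of the clock's $\pi_1$. There is a similar time $t_2$ among the last $L'$ steps.

Lemma 4, applied to the clock, joins $\pi_{t_2}$ to $\pi_{t_1}$ in $g$ steps with $ua=0$. For small $\varepsilon$ and large $k$, those steps have $\sum D_k<\omega/2$. The resulting closed flow has nonnegative sum, so the part from $t_1$ to $t_2$ has sum above $-\omega/2$. The remaining steps, at most $2L'$ of them, contribute at least $-o(1)$. This contradiction proves the claim.

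For an optimal law, put
$$Y_t=\sup_{m\ge0}\Big(-\sum_{j=t}^{t+m-1}D_k(e_j)\Big)\in[0,\zeta_k].$$
Then $D_k(e_t)+Y_t-Y_{t+1}$ is nonnegative and has mean zero. So $D_k(e_t)\le\zeta_k$ for all $t$, almost surely. By $(*)$, the flow is within $o(1)$ of one clock at all times.

Condition on that clock, including its phase. The conditional law is invariant under shifts by $g$, and the mean of $\mathcal L_k$ over a period is $\lambda_k$. Write $K=K_k$.

**Step 3: forbidden moves are exponentially rare.** Near the clock, $u_t\ge c$ on the beat and $a_t\ge c$ off it. Thus $\sum u_ta_t\ge cV$ over a period.

Repair that period by Lemma 4, keeping its endpoints. The interaction term gains at least $cKV$. The other terms of (2) are linear or of the form $\pm x\log x$, so they lose at most $CV\log(1/V)$.

A net gain cannot occur with positive probability, since making every profitable repair would raise the time average above $\lambda_k$. Hence $V\le e^{-cK}$ almost surely.

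**Step 4: the flow is deterministic.** Let $\bar e_t=\mathbb Ee_t$. This is a $g$-periodic flow, with marginals $\bar\pi_t$ and transition matrices $p_t$. On a state of zero mass, choose any allowed transition. Let $(\pi\otimes p)(s,s')=\pi(s)p(s,s')$, and set
$$\mathcal D=\sum_{t=1}^g\mathbb E\,\mathrm{KL}(e_t\,\|\,\pi_t\otimes p_t).$$
Optimality and direct expansion give
$$0\ge\sum_{t=1}^g\big(\mathcal L_k(\bar e_t)-\mathbb E\mathcal L_k(e_t)\big)=\mathcal D+K\sum_{t=1}^g\operatorname{Cov}(u_t,a_t).\tag{D1}$$

We use the Hellinger metric $\operatorname{dist}(\nu,\nu')=(\mathbb E\|\sqrt\nu-\sqrt{\nu'}\|_2^2)^{1/2}$. Its square is jointly convex and is at most the mean relative entropy. Markov kernels do not increase it.

Under any three successive matrices $p_t$, every state leads to $Q$ with probability at least $c$. Indeed, $Q\to Q$ and $R\to Q$ always have probability bounded below, and so does $A\to R$ off the beat. By joint convexity, three steps contract the metric by a factor $\sqrt{1-c}$.

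Also, $\operatorname{dist}(\pi_{t+1},\pi_tp_t)\le\sqrt{\mathcal D}$. Hence $m=\max_t\operatorname{dist}(\pi_t,\bar\pi_t)$ satisfies $m\le3\sqrt{\mathcal D}+\sqrt{1-c}\,m$, and
$$\operatorname{dist}(e_t,\bar e_t)\le\sqrt{\mathcal D}+m\le C\sqrt{\mathcal D}.\tag{D2}$$

If a set of moves has masses $z$ and $\bar z$ under $e_t$ and $\bar e_t$, then
$$|z-\bar z|\le(\sqrt z+\sqrt{\bar z})\,\|\sqrt{e_t}-\sqrt{\bar e_t}\|_2.$$
By Step 3, $a_t\le e^{-cK}$ on the beat and $u_t\le e^{-cK}$ off it. Thus $|\operatorname{Cov}(u_t,a_t)|\le Ce^{-cK/2}\mathcal D$. For large $K$, (D1) forces $\mathcal D=0$, and (D2) gives $e_t=\bar e_t$ almost surely.

The flow is therefore periodic, and its least period is $g$ because it is close to the clock. Two different optimal flows near the same clock could be mixed into an optimal law that contradicts Step 4. This gives uniqueness and proves Theorem 1. ∎

*Weak inhibition.* Step 4 also applies with $g=1$ as $J\to0^-$. By concavity of $\mathcal L_0$, the mean flow tends to the unique maximizer at $J=0$, which gives positive mass to all six moves. Then (D1) and (D2) give $\mathcal D\le C|J|\mathcal D$. So the optimal flow is constant for small $|J|$.

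## Appendix E: Computing the period

*Proof of Theorem 2(a).* We return to the unscaled weights, with $\alpha=\gamma=1$, and put $s=\log\mu$. This is a continuous, strictly increasing function of $Z$ that tends to zero with $Z$. The eigenvalue equation for (3) is
$$(\rho-1)^2=Z\Big[\tbinom{g-1}2(\rho-1)+g(g-1)\Big].$$
Let $Z_g(s)$ be its solution when $\rho=e^{sg}$. Then $Z_g(s)\ge Z$, with equality exactly for $g\in\mathcal G$. So the elements of $\mathcal G$ maximize
$$F_g=\log\frac{s^2}{Z_g(s)}=\log\Big(1-\frac1g\Big)+\Psi(sg,s),$$
where
$$\Psi(\tau,s)=\log\Big(\frac\tau2\coth\frac\tau2-s\Big)+\log\frac{\tau}{e^\tau-1}.$$
Near the origin, $\partial_s\Psi=O(1)$ and
$$\partial_\tau\Psi=-\tfrac12+\tfrac{\tau}{12}+O(s\tau+\tau^3).$$

Let $g\in\mathcal G$. Appendix B gives $g\le G=O(Z^{-1/3})$ and $s\le\sqrt Z$, so $sg\to0$. Hence
$$F_{g+1}-F_g=-\log(1-g^{-2})-\frac s2+\frac{s^2g}{12}+O(s^2+s^4g^3).$$
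The inequality $F_{g+1}\le F_g$ forces $g\to\infty$. Together with $F_{g-1}\le F_g$, it gives $sg^2\to2$, and then $2/s=g^2+O(g)$. Substituting this back into both inequalities yields
$$g^2-\tfrac73g-O(1)\le\frac2s\le g^2-\tfrac13g+O(1).\tag{E1}$$

First-order perturbation of the Perron eigenvalue shows that the clock has rate $r=\partial\log\mu_g/\partial\log Z$. Therefore
$$\frac1r=\frac{d\log Z_g}{ds}=\frac2s+\frac g2+O(1).$$
By (E1), this lies between $g^2-\frac{11}6g-O(1)$ and $g^2+\frac16g+O(1)$. For large $g$ it is strictly between $(g-1)^2$ and $(g+1)^2$, which proves the first assertion.

Finally, let $j$ be a large integer and suppose $j^2-2j<2/s<j^2-j$. Then (E1) holds only for $g=j$. This range of $s$ corresponds to a nonempty open interval of $Z$. ∎

*Proof of Theorem 2(b).* For fixed $\gamma<1$, the bound $G$ stays bounded as $Z\to0$. At $Z=0$, the eigenvalue $1$ of $M_g$ is simple, with eigenvectors $(1,0)$ and $(1,1/(1-\gamma))^{\mathsf T}$. Its derivative in $Z$ is
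$$H_{g-3}(1,\alpha,\gamma)+\frac{H_{g-2}(\alpha,\gamma)}{1-\gamma}=\frac{H_{g-2}(1,\alpha)}{1-\gamma}.$$
Thus, for each fixed $g$,
$$\mu_g=1+\frac{Z}{(1-\alpha)(1-\gamma)}\cdot\frac{1-\alpha^{g-1}}{g}+O(Z^2).$$
Comparing finitely many $g$ proves the first assertion. If $\alpha<1/2$, then $(1+\alpha+\dots+\alpha^{g-2})/g<1/2$ for every $g\ge3$, so the only maximizer is $g=2$. ∎
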